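\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,latexsym}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\operatorname{\mathsf{E}}}
\newcommand{\PP}{\operatorname{\mathsf{P}}}
\newcommand{\oP}{o_{\mathsf{P}}}
\newcommand{\OP}{O_{\mathsf{P}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\hvarrho}{\widehat{\varrho}}
\newcommand{\hbb}{\widehat{\mathbf{b}}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\vare}{\varepsilon}
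\newcommand{\proofend}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Joint ML estimation in a discrete time random field HJM type interest
rate model: uniform asymptotics for stable, unstable and explosive cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the joint maximum likelihood estimator of the volatility, the
autoregression parameter and the market prices of risk in a no-arbitrage
forward rate model driven by a spatial autoregressive field. G\'all, Pap and
van Zuijlen proved its consistency and asymptotic normality for stable models,
with maximisation over a compact set and with proportionally many dates and
maturities. We remove these three restrictions. The unrestricted estimator,
normalised by the Fisher information, is asymptotically standard normal for
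every real autoregression parameter, however the sample size tends to
infinity. The convergence is locally uniform in the parameters, also across
the unit roots. We further prove strong consistency, local asymptotic normality
and chi-square limits for likelihood ratios, and we compute the rates in the
unstable and explosive cases.
\end{abstract}

\section{Introduction}

This paper deals with likelihood inference in the discrete time
Heath--Jarrow--Morton (HJM) type model of G\'all, Pap and van Zuijlen
\cite{GPZ}. The purpose is a limit theory for the joint maximum likelihood
estimator (MLE) which can be used without knowing whether the driving field is
stable, and whatever the ratio of the numbers of observed dates and maturities.

We begin with the model, in the form used in \cite{GPZ14}. Write $f_{k,\ell}$
for the forward rate at date $k\in\ZZ_+$ with time to maturity $\ell\in\ZZ_+$.
The initial curve $(f_{0,\ell})$ is known and non-random. The noise consists of
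independent standard normal variables $\eta_{k,\ell}$, $k\in\NN$,
$\ell\in\ZZ_+$. Given a positive integer $J$, the parameter is
\[
 \theta=(\beta,\varrho,\bb)\in\Theta:=(0,\infty)\times\RR\times\RR^{J+1},
\]
where $\beta$ is the volatility, $\varrho$ is the autoregression parameter and
$\bb=(b_0,\dots,b_J)$ contains the market prices of risk. Put
$D_{k,\ell}:=f_{k,\ell}-f_{k-1,\ell+1}$ for $\ell\geq0$, and $D_{k,-1}:=0$. The
no-arbitrage dynamics are
\begin{equation}\label{model}
 D_{k,\ell}=\varrho D_{k,\ell-1}+a_\ell(\theta)+\beta\eta_{k,\ell},
 \qquad k\in\NN,\ \ell\in\ZZ_+,
\end{equation}
where
\[
 a_\ell(\theta):=\frac{\beta^2}{2}g_\ell(\varrho)-\beta q_\ell(\varrho,\bb),\quad
 g_\ell(\varrho):=\sum_{i=0}^{2\ell}\varrho^i,\quad
 q_\ell(\varrho,\bb):=\sum_{j=\ell}^Jb_j\varrho^{j-\ell},
\]
and empty sums are zero. We take \eqref{model} as the definition of the model.
Changing the signs of $\beta$ and $\bb$ together does not change the law of the
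rates, which is why we take $\beta>0$. The cases $|\varrho|<1$, $|\varrho|=1$
and $|\varrho|>1$ are known as stable, unstable and explosive. The sample is
$(f_{k,\ell})_{1\leq k\leq K,\,0\leq\ell\leq L}$. Throughout, $K\geq2$, $L>J$ and
\[
 N:=K(L+1),\qquad M:=K+L .
\]

Our main result says that the maximiser of the likelihood over the whole of
$\Theta$ is asymptotically normal as soon as $N\to\infty$. The true value of
$\varrho$ is arbitrary, the true parameter may move with the sample size inside
a compact set, and either $K$ or $L$ may stay bounded.

The closest earlier work is that of G\'all, Pap and van Zuijlen \cite{GPZ14}.
Their Theorems 2.1 and 2.2 give strong consistency and asymptotic normality of
the joint MLE over a compact set of stable parameters, when $K/n$ and $L/n$
have positive limits. They also state the expectation that the explosive case
is locally asymptotically mixed normal. The other limit theorems known to us
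for this model concern a single parameter. The volatility was treated in
\cite{GPZ04}, in stable and nearly unstable cases. For $\varrho$ alone,
F\"ul\"op and Pap proved local asymptotic normality when $|\varrho|\leq1$
\cite{FP07} and strong consistency of the MLE \cite{FP09}. F\"ul\"op \cite{F14}
studied strong consistency for $\varrho$ with a fixed set of maturities.

There are also relevant results on linear autoregressions. An explosive
Gaussian AR(1) series leads to a Cauchy limit \cite{And}. Normal limits can be
restored by a dominating deterministic trend (West \cite{West}, Fei \cite{Fei})
or by a growing number of independent series (Shen and Pang \cite{SP}).
Mikusheva \cite{Mik} showed why confidence sets near a unit root need uniform
approximations. These results do not cover \eqref{model}, whose drift is a
non-linear function of the variance and of the autoregression parameter.

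Section \ref{results} contains the results and Section \ref{discussion}
comments on them. The proofs are in Appendix A. Three elementary lemmas which
do not depend on the model are placed in Appendix B.

\section{MLE and results}\label{results}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and
inner product. The coordinates of $\RR^N$ are indexed by the pairs $(k,\ell)$,
$1\leq k\leq K$, $0\leq\ell\leq L$, in lexicographic order. For an array
$x=(x_{k,\ell})$ define $Ax\in\RR^N$ by
\[
 (Ax)_{k,\ell}:=x_{k,\ell}\quad(\ell<L),\qquad
 (Ax)_{k,L}:=\frac1{\sqrt k}\sum_{j=1}^kx_{j,k+L-j}.
\]
A sequence $u=(u_\ell)$ is regarded as an array not depending on $k$, so that
\begin{equation}\label{Anorm}
 |Au|^2=K\sum_{\ell=0}^{L-1}u_\ell^2
 +\sum_{k=1}^K\frac1k\Biggl(\sum_{\ell=L}^{L+k-1}u_\ell\Biggr)^2 .
\end{equation}
The vectors $Y:=A(D_{k,\ell})$ and $Z:=A(D_{k,\ell-1})$ are functions of the
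sample, and the log-likelihood of \cite{GPZ14} can be written as
\begin{equation}\label{lik}
 \cL(\theta)=-\frac N2\log(2\pi\beta^2)-\frac12\log(K!)
 -\frac1{2\beta^2}\bigl|Y-\varrho Z-Aa(\theta)\bigr|^2 ,
\end{equation}
see Remark \ref{likeder}. The true parameter is
$\theta_0=(\beta_0,\varrho_0,\bb_0)$, and $\htheta=(\hbeta,\hvarrho,\hbb)$ is
any measurable maximiser of $\cL$ over $\Theta$.

\begin{theorem}\label{cons}
The maximum of $\cL$ over $\Theta$ is attained almost surely. For every compact
$H\subset\Theta$ there is a constant $C$ such that
\begin{equation}\label{tail}
 \PP\bigl(|\hbeta-\beta_0|+|\hvarrho-\varrho_0|>N^{-1/2}\log N\bigr)\leq CN^{-2}
\end{equation}
for all $\theta_0\in H$, $K\geq2$ and $L>J$. For each fixed
$\theta_0\in\Theta$, almost surely,
\[
 (\hbeta,\hvarrho)\to(\beta_0,\varrho_0)\quad\text{as }N\to\infty,\qquad
 \hbb\to\bb_0\quad\text{as }K\to\infty .
\]
If $K$ stays bounded, then no estimator of $\bb$ is consistent.
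\end{theorem}

To describe the Fisher information, put
\begin{gather*}
 m_\ell:=\EE D_{k,\ell-1}=\sum_{i=0}^{\ell-1}\varrho_0^{\ell-1-i}a_i(\theta_0),
 \qquad w_\ell:=\sum_{i=0}^{\ell-1}\varrho_0^{2i},\\
 V:=K\sum_{\ell=0}^{L-1}w_\ell+\sum_{k=1}^K\frac1k\sum_{\ell=L}^{L+k-1}w_\ell,
 \qquad
 \dot d_\ell(h):=\frac{h_2m_\ell+h^\top\partial a_\ell(\theta_0)}{\beta_0},
\end{gather*}
where $h=(h_1,\dots,h_{J+3})\in\RR^{J+3}$ and $\partial$ is the gradient in
$\theta$. The information matrix $\Sigma=\Sigma_{K,L}(\theta_0)$ of the sample
is the positive definite, non-random matrix given by
\begin{equation}\label{info}
 h^\top\Sigma h=\frac{2N}{\beta_0^2}h_1^2+Vh_2^2+|A\dot d(h)|^2 .
\end{equation}

\begin{theorem}\label{normal}
Let $H\subset\Theta$ be compact. Let $\theta_0\in H$, $K\geq2$ and $L>J$ depend
on an index $n$ in any way such that $N\to\infty$, and put
$W:=\Sigma^{-1/2}\partial\cL(\theta_0)$. Then the following hold under
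$\theta_0$.
\begin{enumerate}
\item[\rm(i)] $\Sigma^{1/2}(\htheta-\theta_0)=W+\oP(1)\distr\cN(0,I_{J+3})$.
\item[\rm(ii)] Uniformly for $u$ in bounded subsets of $\RR^{J+3}$,
\[
 \cL(\theta_0+\Sigma^{-1/2}u)-\cL(\theta_0)=u^\top W-\tfrac12|u|^2+\oP(1).
\]
\item[\rm(iii)] If $G\subset\RR^{J+3}$ is a linear subspace of codimension
$j\geq1$, then
\[
 2\Bigl(\cL(\htheta)-\max_{\theta\in(\theta_0+G)\cap\Theta}\cL(\theta)\Bigr)
 \distr\chi^2_j .
\]
\end{enumerate}
\end{theorem}

The last theorem evaluates the normalisation in four cases outside the scope of
\cite{GPZ14}. For $p\in[0,1]$ let $\pi_i(x):=\int_0^1(1-p+pxu)^i\,du$ and
\[
 \gamma_{i,j}:=\int_0^{1-p}x^{i+j}\,dx+p\int_0^1x\,\pi_i(x)\pi_j(x)\,dx .
\]

\begin{theorem}\label{rates}
Let $\theta_0\in\Theta$ be fixed and let $K\to\infty$.
\begin{enumerate}
\item[\rm(i)] If $\varrho_0=1$ and $K/M\to p$, then
\[
 \sqrt{KM^3}\begin{bmatrix}\hbeta-\beta_0\\ M(\hvarrho-1)\end{bmatrix}
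 \distr\cN\left(0,\begin{bmatrix}4\gamma_{1,1}&3\beta_0\gamma_{1,2}\\
 3\beta_0\gamma_{1,2}&\frac94\beta_0^2\gamma_{2,2}\end{bmatrix}^{-1}\right).
\]
\item[\rm(ii)] If $\varrho_0=-1$ and $K/M\to p$, then
\[
 \sqrt{KM}\begin{bmatrix}\hbeta-\beta_0\\ M(\hvarrho+1)\end{bmatrix}
 \distr\cN\left(0,\begin{bmatrix}\frac{2(1-p)}{\beta_0^2}+\gamma_{0,0}
 &-\frac{\beta_0}2\gamma_{0,1}\\
 -\frac{\beta_0}2\gamma_{0,1}&\frac{\beta_0^2}4\gamma_{1,1}\end{bmatrix}^{-1}\right).
\]
\item[\rm(iii)] If $|\varrho_0|>1$, then, with no condition on the growth of $L$,
\[
 \frac{\varrho_0^{2M}}{\sqrt K}
 \begin{bmatrix}(\hbeta-\beta_0)/M\\ \hvarrho-\varrho_0\end{bmatrix}
 \distr\begin{bmatrix}-\beta_0/\varrho_0\\1\end{bmatrix}\zeta,
\]
where $\zeta$ is a centred normal variable with variance
\[
 \frac{(\varrho_0-1)^2(\varrho_0^2-1)^2(\varrho_0^4-1)^3}{\beta_0^2\varrho_0^8}.
\]
\item[\rm(iv)] If $|\varrho_0|<1$ and $L$ is fixed, then
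\[
 \begin{bmatrix}K\Bigl(\frac{\hbeta}{1-\hvarrho}-\frac{\beta_0}{1-\varrho_0}\Bigr)\\
 \sqrt K(\hvarrho-\varrho_0)\end{bmatrix}
 \distr\cN\left(0,\begin{bmatrix}2&0\\0&1/v\end{bmatrix}\right),
\]
where, with $h^\circ:=(-\beta_0/(1-\varrho_0),1,0,\dots,0)$,
\[
 v:=\frac{2(L+1)}{(1-\varrho_0)^2}+\frac1{1-\varrho_0^2}
 +\sum_{\ell=0}^{L-1}w_\ell+\sum_{\ell=J+1}^{L-1}\dot d_\ell(h^\circ)^2 .
\]
\end{enumerate}
In cases {\rm(i)--(iii)} the convergence holds jointly with
\[
 \sqrt K(\hbb-\bb_0)\distr(\zeta_j-\varrho_0\zeta_{j+1})_{0\leq j\leq J},
\]
where $\zeta_{J+1}:=0$ and $\zeta_0,\dots,\zeta_J$ are standard normal,
independent of each other and of the limit displayed there.
\end{theorem}

\section{Discussion of the results}\label{discussion}

Theorems \ref{cons} and \ref{normal} contain the limit theorem of
\cite{GPZ14}, read with its implicit conventions that the sign of $\beta$ is
fixed and that $\theta_0$ is interior to the compact set over which one
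maximises. By consistency, the restricted and the unrestricted estimator then
agree eventually. For $|\varrho_0|<1$ and $\ell\to\infty$ we have
\[
 w_\ell\to\frac1{1-\varrho_0^2},\qquad
 \dot d_\ell(h)\to\frac{h_1}{1-\varrho_0}+\frac{\beta_0h_2}{(1-\varrho_0)^2},
\]
and inserting these limits in \eqref{info} gives the covariance matrix found
there.

As Theorem \ref{normal} holds along every sequence, its conclusions are uniform
over $\theta_0\in H$ and over all sample shapes. Nearly unstable and mildly
explosive models are therefore included. For example, let $c_\alpha$ be the
$(1-\alpha)$-quantile of $\chi^2_1$. Then the set
\[
 \Bigl\{\varrho:\ 2\bigl(\cL(\htheta)-\sup_{\beta,\bb}\cL(\beta,\varrho,\bb)\bigr)
 \leq c_\alpha\Bigr\}
\]
covers $\varrho_0$ with probability tending to $1-\alpha$, uniformly on $H$. No
preliminary unit root test is needed. The same applies to any other group of
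parameters, even to $\bb$ when $K$ is bounded.

Part (ii) of Theorem \ref{normal} is local asymptotic normality, and part (i)
then says that the MLE is asymptotically efficient in the sense of H\'ajek and
Le Cam \cite{LC,vdV}. This settles the question on the explosive case raised in
\cite{GPZ14}: mixed normality holds only in the degenerate form, with
non-random information. The reason is the no-arbitrage drift. It makes the mean
of $D_{k,\ell}$ grow like $\varrho_0^{2\ell}$, while the standard deviation
grows only like $|\varrho_0|^\ell$. The mechanism is thus akin to the one in
\cite{West}.

When $K$ and $L$ are both of order $n$, the errors of $(\hbeta,\hvarrho)$ have
orders $(n^{-1},n^{-2})$ at $\varrho_0=-1$ and $(n^{-2},n^{-3})$ at
$\varrho_0=1$. The orders for $\hvarrho$ are those of the one-parameter problem
in \cite{FP07}. In the explosive case both errors are exponentially small and
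asymptotically proportional. A diagonal normalisation, as in \cite{GPZ14},
cannot give a non-singular limit there.

\vskip5mm
\noindent{\em Related models and future work\nopagebreak}
\vskip2mm

We have kept $J$ fixed and $L>J$, and the uniformity is over compact sets of
true values. It would be of interest to let the number of risk parameters grow,
and to find the exact rate of the uniform normal approximation. For
non-Gaussian noise the no-arbitrage drift itself changes, so the bounds on the
information in Lemma \ref{linfo} would have to be derived again.

\newpage
\appendix
\section*{Appendix A: Proofs of the main results}
\stepcounter{section}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

As in \cite{GPZ14}, we start from the inequality
$\cL(\htheta)\geq\cL(\theta_0)$. Two further tools are standard: exponential
bounds on a finite net, as in least squares theory \cite{vdG}, and Le Cam's
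quadratic approximation \cite{LC}. The work specific to the model lies in
Lemmas \ref{lloc}--\ref{lrem}.

\begin{remark}[The likelihood and the information]\label{likeder}
\upshape
By telescoping,
\[
 \sqrt k\,Y_{k,L}=f_{k,L}-f_{0,k+L},\qquad
 \sqrt k\,Z_{k,L}=f_{k,L-1}-f_{0,k+L-1}.
\]
So $Y-\varrho Z$ is a triangular affine function of the sample, with Jacobian
$(K!)^{-1/2}$. The rows of $A$ are orthonormal, hence $\vare:=A\eta$ is
standard normal in $\RR^N$. Since $Y-\varrho_0Z=Aa(\theta_0)+\beta_0\vare$,
formula \eqref{lik} follows.

Put $\xi_{k,\ell}:=\sum_{i<\ell}\varrho_0^{\ell-1-i}\eta_{k,i}$ and $X:=A\xi$.
Then $Z=\beta_0X+Am$ and $\EE|X|^2=V$. We have $X_{1,L}=\xi_{1,L}$ and
\[
 \sqrt k\,X_{k,L}=\xi_{k,L}+\sqrt{k-1}\,(\varrho_0X_{k-1,L}+\vare_{k-1,L}),
 \qquad k\geq2 .
\]
Hence $X=\Gamma\vare$ with a non-random, strictly lower triangular matrix
$\Gamma$. Each row of $\xi$ is a convolution of the same row of $\eta$, and
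only indices $\ell<M$ occur. Computing the covariance matrix
$\Gamma\Gamma^\top$ from $X=A\xi$ therefore gives
$\|\Gamma\|_{\rm op}\leq\sum_{i<M}|\varrho_0|^i$.

For $\theta\in\Theta$ write $y:=\beta^2/\beta_0^2$,
$\delta:=\varrho-\varrho_0$ and
\[
 d(\theta):=\frac{\delta m+a(\theta)-a(\theta_0)}{\beta_0},\qquad
 \Delta=\Delta(\theta):=\delta X+Ad(\theta).
\]
The residual in \eqref{lik} is $\beta_0(\vare-\Delta)$. Thus
\begin{align}
 &2y\bigl(\cL(\theta)-\cL(\theta_0)\bigr)
 =y\bigl(|\vare|^2-N\log y\bigr)-|\vare-\Delta|^2\label{id1}\\
 &\quad=-N(y\log y-y+1)+(y-1)(|\vare|^2-N)
 +2\langle\vare,\Delta\rangle-|\Delta|^2.\label{id2}
\end{align}
The derivative of $\Delta$ at $\theta_0$ is
$\dot\Delta(h):=h_2X+A\dot d(h)$, and
\begin{equation}\label{score}
 h^\top\partial\cL(\theta_0)=\frac{h_1}{\beta_0}(|\vare|^2-N)
 +h_2\,\vare^\top\Gamma\vare+\langle\vare,A\dot d(h)\rangle .
\end{equation}
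The three terms are centred and uncorrelated, and their variances are the three
terms of \eqref{info}.
\end{remark}

\noindent{\bf Notation.}
We fix a compact $H\subset\Theta$ containing $\theta_0$. The letters $c,C$
denote positive constants which may change from line to line. They depend only
on $H$ and $J$, as do the constants in $O(\cdot)$. Unless we are proving
existence of the MLE, $N$ is assumed to exceed such a constant. Note that
$\sqrt N\leq M\leq N\leq KM$ and $N\geq3K$.

We speak of {\em case S} if $|\varrho_0|<1-1/M$ and of {\em case U} otherwise.
Define
\begin{gather*}
 \tau:=\begin{cases}1/(1-|\varrho_0|)&\text{in case S},\\
 M&\text{in case U},\end{cases}
 \qquad
 \lambda:=\begin{cases}\tau&\text{if }\varrho_0>0,\\
 1&\text{if }\varrho_0\leq0,\end{cases}\\
 R:=(1\vee|\varrho_0|)^{2M},\qquad\omega:=1+\log R .
\end{gather*}
Then $1\leq\lambda\leq\tau\leq M$ and $\|\Gamma\|_{\rm op}\leq\tau\sqrt R$. Put
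$\|h\|^2:=h^\top\Sigma h$, $\chi(h):=|h_1|+\tau|h_2|$ and
\[
 \cU:=\bigl\{h\in\RR^{J+3}:\ |h_1|+|h_2|\leq N^{-1/2}\log N,\
 \omega^4\chi(h)\leq N^{-1/10}\bigr\}.
\]

Without an argument, $g_\ell$ and $g_\ell'$ are evaluated at $\varrho_0$. Let
$s_\ell:=\sum_{i<\ell}\varrho_0^i$. Summing geometric series gives
\begin{equation}\label{gfacts}
 g_\ell=s_{\ell+1}^2-\varrho_0s_\ell^2,\qquad
 g_\ell(\varrho)\geq\tfrac12(1\vee|\varrho|)^{2\ell}\quad(\varrho\in\RR).
\end{equation}
Let $\kappa:=\sum_{i\leq J}\varrho_0^{J-i}q_i(\varrho_0,\bb_0)=O(1)$. For
$\ell>J$ the first identity yields
$m_\ell=\beta_0^2s_\ell^2/2-\beta_0\kappa\varrho_0^{\ell-1-J}$, and hence
\begin{align}
 d_\ell(\theta)&=\frac{\beta_0}2\bigl(yg_\ell(\varrho)-g_\ell+\delta s_\ell^2\bigr)
 -\delta\kappa\varrho_0^{\ell-1-J},\label{dform}\\
 \dot d_\ell(h)&=h_1g_\ell+h_2\mu_\ell,\qquad
 \mu_\ell:=\frac{\beta_0}2(g_\ell'+s_\ell^2)-\kappa\varrho_0^{\ell-1-J}.\label{mu1}
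\end{align}
For $\varrho_0\neq1$ this simplifies to
\begin{equation}\label{mu2}
 \mu_\ell=\beta_0\,\frac{s_\ell-\ell\varrho_0^{2\ell}}{1-\varrho_0}
 -\kappa\varrho_0^{\ell-1-J}.
\end{equation}
For a sequence $u$ we write $A_*u:=A(u_\ell\mathbf 1_{\{\ell>J\}})$. Finally,
for $z\in\RR^N$ define
\[
 (\Pi z)_\ell:=\frac1K\sum_{k=1}^Kz_{k,\ell}\quad(\ell<L),\qquad
 (\Pi z)_{L+k-1}:=\sqrt k\,z_{k,L}-\sqrt{k-1}\,z_{k-1,L},
\]
where $1\leq k\leq K$ and $z_{0,L}:=0$. Then $(\Pi Au)_\ell=u_\ell$ and
$|(\Pi z)_\ell|\leq\sqrt N|z|$ for all $\ell<M$.

\medskip
\noindent{\bf Proof of Theorem \ref{cons}.}
Let $\cS:=\{\theta\in\Theta:\cL(\theta)\geq\cL(\theta_0)\}$. A bar will denote
the average over $k=1,\dots,K$. The variables
\[
 \epsilon_1:=\tfrac12(\eta_{1,0}-\eta_{2,0})^2,\qquad
 \epsilon_2:=\sum_{k=1}^K\sum_{\ell=1}^{L-1}(\xi_{k,\ell}-\bar\xi_\ell)^2
\]
are almost surely positive. We have
$\Delta_{k,\ell}=\delta\xi_{k,\ell}+d_\ell(\theta)$ for $\ell<L$, and
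$\xi_{k,0}=0$. Together with \eqref{id1} this gives, for $\theta\in\cS$,
\begin{equation}\label{crude}
 \epsilon_1\leq|\vare-\Delta|^2\leq y\bigl(|\vare|^2-N\log y\bigr),\qquad
 \epsilon_2\delta^2\leq|\Delta|^2 .
\end{equation}
So on $\cS$ the quantities $|\log y|$, $|\Delta|$, $|\delta|$ and
$|a_\ell(\theta)|$, $\ell\leq J$, are bounded, in this order. Since
\begin{equation}\label{bq}
 b_j=q_j(\varrho,\bb)-\varrho\,q_{j+1}(\varrho,\bb),
\end{equation}
$\bb$ is bounded too. Hence $\cS$ is a compact subset of $\Theta$ and the
maximum is attained. The main step is the next lemma, which is proved below.

\begin{lemma}\label{lloc}
With probability at least $1-CN^{-2}$ we have $\cS\subset\theta_0+\cU$.
\end{lemma}

This gives \eqref{tail}. As $\sum_{K,L}N^{-2}<\infty$, the Borel--Cantelli
lemma gives the strong consistency of $(\hbeta,\hvarrho)$.

For given $(\beta,\varrho)$, the map $\bb\mapsto(a_\ell(\theta))_{\ell\leq J}$
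is a bijection of $\RR^{J+1}$, and the other $a_\ell$ do not involve $\bb$.
Therefore $a_\ell(\htheta)=\bar D_\ell-\hvarrho\bar D_{\ell-1}$ for
$\ell\leq J$. The rows of $D$ are i.i.d., so this tends to $a_\ell(\theta_0)$
almost surely as $K\to\infty$. Now \eqref{bq} gives $\hbb\to\bb_0$.

Finally, by \eqref{id2} the Kullback--Leibler divergence between the laws of
the sample under $\theta_0$ and $(\beta_0,\varrho_0,\bb)$ is
$\frac K2\sum_{\ell\leq J}q_\ell(\varrho_0,\bb-\bb_0)^2$. For bounded $K$ it is
bounded, so the two laws cannot be told apart with error probabilities tending
to zero.
\proofend

\noindent{\bf Proof of Lemma \ref{lloc}.}
We discard a bounded number of events of probability $O(N^{-2})$, none of which
depends on $\theta$.

\smallskip
{\em Step 1: first bounds.}
Since $\eta_{k,\ell-1}=\xi_{k,\ell}-\varrho_0\xi_{k,\ell-1}$,
\[
 (1+|\varrho_0|)^2\epsilon_2\geq
 \sum_{k=1}^K\sum_{\ell=0}^{L-2}(\eta_{k,\ell}-\bar\eta_\ell)^2 .
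\]
The right side is chi-square with $(K-1)(L-1)\geq N/6$ degrees of freedom. By
the usual exponential bounds for chi-square variables, and because the normal
density is bounded, we may assume that
\[
 \epsilon_1\geq N^{-4},\qquad\epsilon_2\geq cN,\qquad
 \bigl||\vare|^2-N\bigr|\leq C\sqrt{N\log N}\leq N .
\]
In particular $|X|\leq N^2\sqrt R$. As
$y(2-\log y)\leq\ee\wedge2\sqrt y$, \eqref{crude} shows that on $\cS$
\begin{equation}\label{step1}
 \tfrac14N^{-10}\leq y\leq\ee^2,\qquad cN\delta^2\leq|\Delta|^2\leq16N,
 \qquad|\varrho|\leq C .
\end{equation}

\smallskip
{\em Step 2: a preliminary rate when $R\leq N^{60}$.}
For $\theta\in\cS$ we have $|Ad(\theta)|\leq|\Delta|+|\delta||X|\leq N^C$.
Applying $\Pi$ and using $|m_\ell|\leq CM^2R$, we get
$|a_\ell(\theta)|\leq N^C$ for all $\ell<M$. For $\ell=M-1$ this gives
$|\varrho|^{2M}\leq N^C$, by \eqref{gfacts} and \eqref{step1}. For $\ell\leq J$
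it gives $|b_j|\leq N^C$, by \eqref{bq}. Thus $\cS$ lies in the non-random box
\[
 \bigl\{0\leq\beta\leq C,\ |\varrho|^{2M}\leq N^C,\ \max_j|b_j|\leq N^C\bigr\}.
\]
On this box, $\Delta$ and its first derivatives are bounded by a fixed power of
$N$. The same is then true of the gradient of
$F(\theta):=2\langle\vare,\Delta\rangle-\frac12|\Delta|^2$. Hence there is a
non-random grid, whose size is at most a fixed power of $N$, on which the
maximum of $F$ is within $1$ of its maximum on the box. Since $\Gamma$ is
strictly lower triangular, Lemma \ref{lexp} applies to the grid, and we may
assume that $F\leq C\log N$ on $\cS$.

We have $y\log y-y+1\geq c(y-1)^2$ on $(0,\ee^2]$. So \eqref{id2} implies, on
$\cS$,
\[
 cN(y-1)^2+\tfrac12|\Delta|^2\leq C|y-1|\sqrt{N\log N}+C\log N .
\]
Together with \eqref{step1} this gives
\begin{equation}\label{step2}
 N(y-1)^2+N\delta^2+|\Delta|^2\leq C\log N .
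\end{equation}
Here $\omega\leq C\log N$, so \eqref{step2} proves the lemma if
$\tau\leq N^{1/3}$.

\smallskip
{\em Step 3: the case $R\leq N^{60}$, $\tau>N^{1/3}$.}
Put $T:=\lfloor\tau/(8\omega)\rfloor\geq cN^{1/3}/\log N$. Then $J<T$,
$2T\leq M$, and $1/2\leq|\varrho_0|^i\leq2$ for $0\leq i\leq4T$. Let
$\lambda':=T$ if $\varrho_0>0$ and $\lambda':=1$ if $\varrho_0<0$. Any sum of
consecutive powers $\varrho_0^i$ with exponents in $[0,4T]$ is $O(\lambda')$.

Consider $Bz:=\sum_{\ell=T}^{2T-1}(\Pi z)_\ell$. It is a sum of at most $T$
averages $\bar z_\ell$ and, after telescoping, of at most two terms
$\pm\sqrt k\,z_{k,L}$ with $L+k\leq2T$. Hence $|Bz|\leq C\sqrt T|z|$. For
$z=X$, the sum of the averages has variance $O(T\lambda'^2)$, and
$\Var(\sqrt kX_{k,L})=\sum_{\ell=L}^{L+k-1}w_\ell=O(T^2)$. As $BX$ is centred
normal, we may assume that $|BX|\leq C\lambda'T\sqrt{\log N}$.

Now apply $B$ to $\Delta=\delta X+Ad(\theta)$. By \eqref{dform}, \eqref{step2}
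and $T\leq N$, on $\cS$,
\begin{align}
 &\Biggl|\sum_{\ell=T}^{2T-1}\bigl[y(g_\ell(\varrho)-g_\ell)+\delta s_\ell^2\bigr]\Biggr|
 \nonumber\\
 &\quad\leq C\sqrt{T\log N}+C\lambda'T\bigl(|y-1|+|\delta|\sqrt{\log N}\bigr)
 \leq C\lambda'\sqrt T\log N.\label{block}
\end{align}
By \eqref{step2}, $y\geq1/2$ and $\varrho$ has the sign of $\varrho_0$. If
$\varrho_0>0$, all terms on the left of \eqref{block} have the sign of
$\delta$, and the left side is at least $c|\delta|T^3$. If $\varrho_0<0$, the
$\ell$th summand is
\[
 y\,\frac{|\varrho|^{2\ell+1}-|\varrho_0|^{2\ell+1}}{1+|\varrho|}+O(|\delta|).
\]
These fractions have a common sign and modulus at least
$c(1\wedge T|\delta|)$, while the error terms add up to $O(\sqrt T\log N)$. In
both cases we obtain $T|\delta|\leq CT^{-1/2}\log N$. Hence
$\tau|\delta|\leq N^{-1/6}(\log N)^C$, and with \eqref{step2} we conclude that
$\theta-\theta_0\in\cU$.

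\smallskip
{\em Step 4: the case $R>N^{60}$.}
Now $|\varrho_0|-1\geq(\log R)/(2M)\geq1/N$. Let $\theta\in\cS$ and
$M-3\leq\ell<M$. By \eqref{step1},
\begin{equation}\label{PiD}
 |\delta(\Pi X)_\ell+d_\ell(\theta)|=|(\Pi\Delta)_\ell|\leq4N .
\end{equation}
Summing the geometric series $g_\ell$ and $s_\ell$ in \eqref{dform}, we get
\begin{equation}\label{expo}
 yg_\ell(\varrho)=\alpha\varrho_0^{2\ell}-\delta\zeta_\ell+O(N^2),
\end{equation}
where
\[
 \alpha:=\frac{\varrho_0^2-\varrho}{(\varrho_0-1)^2},\qquad
 \zeta_\ell:=\frac2{\beta_0}\bigl((\Pi X)_\ell-\kappa\varrho_0^{\ell-1-J}\bigr)
 -\frac{2\varrho_0^\ell}{(\varrho_0-1)^2}.
\]
The $\zeta_\ell$ do not depend on $\theta$, and $|\zeta_\ell|\leq N^3\sqrt R$.

We claim that $y(1\vee|\varrho|)^{2M}\geq cN^{-10}R$. For
$|\varrho|\geq|\varrho_0|$ this follows from \eqref{step1}. Otherwise
$\varrho_0^2-\varrho\geq\varrho_0^2-|\varrho_0|\geq1/N$, so $\alpha\geq c/N$,
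and \eqref{expo} gives $yg_{M-1}(\varrho)\geq cR/N$. The claim then follows
from $g_{M-1}(\varrho)\leq2N(1\vee|\varrho|)^{2M}$.

As $y\leq\ee^2$, the claim forces $|\varrho|-1\geq1/N$. Consequently
\[
 yg_\ell(\varrho)=\Phi\varrho^{2(\ell-M+3)}+O(N),\qquad
 \Phi:=\frac{y\varrho}{\varrho-1}\,\varrho^{2M-6}\geq cN^{-10}R .
\]
Let $\nabla u_\ell:=u_{\ell+1}-\varrho_0^2u_\ell$. This operator annihilates
$\varrho_0^{2\ell}$. Applying it once to \eqref{expo} gives
$\Phi|\varrho^2-\varrho_0^2|\leq CN^3\sqrt R$. Applying it twice then gives
\begin{equation}\label{twice}
 |\delta|\,|\nabla^2\zeta_{M-3}|\leq\Phi(\varrho^2-\varrho_0^2)^2+CN^2
 \leq CN^{16}.
\end{equation}
(The first bound alone would still allow $\varrho$ to be close to
$-\varrho_0$.)

For $k\leq K$ and $\ell\geq1$, the covariance of $\xi_{k,\ell}$ with
$\sum_{j\leq K}\eta_{j,0}$ is $\varrho_0^{\ell-1}$. It does not depend on $k$,
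so $(\Pi X)_\ell$ has the same covariance with this sum. By the
Cauchy--Schwarz inequality, the normal variable $\nabla^2\zeta_{M-3}$ has
standard deviation at least
\[
 \frac{2|\varrho_0|^{M-2}(\varrho_0-1)^2}{\beta_0\sqrt K}\geq cN^{-3}\sqrt R .
\]
We may therefore assume that $|\nabla^2\zeta_{M-3}|\geq N^{-5}\sqrt R$. Then
\eqref{twice} gives $|\delta|\leq CN^{21}R^{-1/2}\leq CN^{-9}$.

In particular $M|\delta|\leq1$, so
$|g_{M-1}(\varrho)-g_{M-1}|\leq CN^2R|\delta|$. From \eqref{PiD} and
\eqref{dform} we now get $|y-1|g_{M-1}\leq C(N+N^2R|\delta|)$. As
$g_{M-1}\geq cR$, this means $|y-1|\leq CN^{-7}$. Since $\omega\leq CN$ and
$\tau\leq N$, we have $\omega^4\chi(\theta-\theta_0)\leq CN^{-3}$, and
$\theta-\theta_0\in\cU$.
\proofend

\noindent{\bf Proof of Theorem \ref{normal}.}
We use three lemmas, whose proofs come afterwards. Let
$\sigma:=\sup\{|h_2|:\|h\|\leq1\}$ and $r(h):=d(\theta_0+h)-\dot d(h)$.

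\begin{lemma}\label{linfo}
For all $h\in\RR^{J+3}$,
\begin{equation}\label{i0}
 \sqrt N(|h_1|+|h_2|)+\sqrt K|h|\leq C\|h\| .
\end{equation}
Moreover,
\begin{align}
 \sigma^{-2}&\geq c\,\omega^{-7}\lambda^2R^2\tau^3(K\wedge\tau),\label{i1}\\
 \sigma^{-2}&\geq c\,\lambda^2\tau^{-2}K(L\wedge\tau)^5
 \qquad\text{if }|\varrho_0|\leq1,\label{i2}\\
 \sigma\tau\sqrt R&\leq CN^{-1/6}.\label{i3}
\end{align}
\end{lemma}

\begin{lemma}\label{lrem}
For each fixed $x>0$, the set $\cU$ contains $\{\|h\|\leq x\}$ for large $N$.
Uniformly in $h\in\cU$,
\[
 |Ar(h)|+|\langle\vare,Ar(h)\rangle|=\oP(1)\|h\| .
\]
\end{lemma}

\begin{lemma}\label{lclt}
We have $W\distr\cN(0,I_{J+3})$. Uniformly in $h\in\RR^{J+3}$,
\[
 |\dot\Delta(h)|^2=Vh_2^2+|A\dot d(h)|^2+\oP(1)\|h\|^2 .
\]
\end{lemma}

Take $\theta=\theta_0+h$ in \eqref{id2}, so that $\Delta=\dot\Delta(h)+Ar(h)$.
Uniformly on $\cU$ we have $y\to1$ and
\[
 y\log y-y+1=\frac{2h_1^2}{\beta_0^2}(1+o(1)),\qquad
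 y-1=\frac{2h_1}{\beta_0}+\frac{h_1^2}{\beta_0^2}.
\]
Also $|\vare|^2-N=\OP(\sqrt N)$ and
$|h^\top\partial\cL(\theta_0)|\leq|W|\,\|h\|$. Hence \eqref{score},
\eqref{info} and the three lemmas give, uniformly in $h\in\cU$,
\begin{equation}\label{quad}
 \cL(\theta_0+h)-\cL(\theta_0)
 =h^\top\Sigma^{1/2}W-\tfrac12\|h\|^2+\oP(1)(1+\|h\|^2).
\end{equation}
With the first assertion of Lemma \ref{lrem}, this proves (ii).

Let $G$ be any linear subspace, and let $P$ be the orthogonal projection onto
$\Sigma^{1/2}G$. Since $\cS$ is compact, $\cL$ has a maximiser $\htheta_G$ on
$(\theta_0+G)\cap\Theta$, and $\htheta_G\in\cS$. Put
$u:=\Sigma^{1/2}(\htheta_G-\theta_0)$. By Lemma \ref{lloc} and \eqref{quad},
\[
 0\leq\cL(\htheta_G)-\cL(\theta_0)
 =\tfrac12|PW|^2-\tfrac12|u-PW|^2+\oP(1)(1+|u|^2).
\]
So $u=\OP(1)$. By (ii), the competitor $\theta_0+\Sigma^{-1/2}PW$ has
log-likelihood $\cL(\theta_0)+\frac12|PW|^2+\oP(1)$. Consequently
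\[
 u=PW+\oP(1),\qquad\cL(\htheta_G)-\cL(\theta_0)=\tfrac12|PW|^2+\oP(1).
\]
The choice $G=\RR^{J+3}$ gives (i). The statistic in (iii) equals
$|(I-P)W|^2+\oP(1)$. Every subsequence has a further subsequence along which
the non-random projections $I-P$, of rank $j$, converge. This gives (iii).
\proofend

\noindent{\bf Proof of Lemma \ref{linfo}.}
As $V\geq K(L-1)\geq N/3$, formula \eqref{info} bounds
$\sqrt N(|h_1|+|h_2|)$ by $C\|h\|$. For $\ell\leq J$ we have
$\sqrt K|\dot d_\ell(h)|\leq\|h\|$ and
\begin{equation}\label{dlow}
 \dot d_\ell(h)=-q_\ell\bigl(\varrho_0,(h_3,\dots,h_{J+3})\bigr)+O(|h_1|+|h_2|).
\end{equation}
With \eqref{bq} this proves \eqref{i0}. By \eqref{mu1},
\begin{equation}\label{sig}
 \sigma^{-2}=\inf_{h_2=1}\|h\|^2\geq\frac N3+\inf_{x\in\RR}|A_*(xg+\mu)|^2 .
\end{equation}
We bound the infimum by finding two intervals on which the values of
$\mu_\ell/g_\ell$ are far apart.

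Let $t_0$ be a large constant and let $t\geq t_0$. Assume that $t\leq\tau$ if
$|\varrho_0|\leq1$, and that $t=M/\omega$ if $|\varrho_0|>1$. Put
$T:=\lfloor t/40\rfloor$. Let $\ell_0:=0$ if $|\varrho_0|\leq1$ and
$\ell_0:=M-10T$ otherwise. Consider the intervals of integers
\[
 Q_1:=[\ell_0+T,\ell_0+2T),\qquad Q_2:=[\ell_0+9T,\ell_0+10T).
\]
They lie in $(J,M)$, and in $(J,t)$ if $|\varrho_0|\leq1$. We have
$|\varrho_0|\geq1-1/t$, and $|\varrho_0|^t\leq\ee^{1/2}$. Therefore
\begin{equation}\label{flat}
 R/2\leq|\varrho_0|^i\leq R\qquad\text{for }2\ell_0\leq i\leq2\ell_0+20T .
\end{equation}
We claim that for $\ell\in Q_1$ and $\ell'\in Q_2$
\begin{equation}\label{gap}
 g_\ell\wedge g_{\ell'}\geq c\,\frac{\lambda t}{\tau}R,\qquad
 \operatorname{sign}(\varrho_0)
 \Bigl(\frac{\mu_{\ell'}}{g_{\ell'}}-\frac{\mu_\ell}{g_\ell}\Bigr)\geq ct .
\end{equation}
By \eqref{gfacts}, the term with $\kappa$ contributes $O(1)$ to these ratios.
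Such contributions are absorbed by choosing $t_0$ large.

Let $\varrho_0>0$. Then $TR\leq g_\ell\leq g_{\ell'}\leq4tR$. The lower bound
comes from \eqref{flat}. The upper bound is clear for $\varrho_0\leq1$, and for
$\varrho_0>1$ we use
\[
 g_{\ell'}\leq R\min\Bigl\{2M,\frac1{\varrho_0-1}\Bigr\}
 \leq R\min\Bigl\{2M,\frac{2M}{\log R}\Bigr\}\leq\frac{4MR}{\omega}.
\]
By \eqref{gfacts}, $g_\ell/s_\ell^2=(\varrho_0+1/s_\ell)^2-\varrho_0$, so
$s_\ell^2/g_\ell$ increases with $\ell$. Furthermore,
\[
 \varrho_0\Bigl(\frac{g'_{\ell'}}{g_{\ell'}}-\frac{g'_\ell}{g_\ell}\Bigr)
 =\frac1{g_\ell g_{\ell'}}\sum_{i=0}^{2\ell}\ \sum_{j=2\ell+1}^{2\ell'}
 (j-i)\varrho_0^{i+j},
\]
because the terms with $j\leq2\ell$ cancel by antisymmetry. Keep only the terms
with $0\leq i-2\ell_0<2T$ and $16T\leq j-2\ell_0<18T$. By \eqref{flat} the
right side is at least $cT^3/t^2\geq ct$. This proves \eqref{gap} for
$\varrho_0>0$.

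Let $\varrho_0<0$. Then $g_\ell=(1+|\varrho_0|^{2\ell+1})/(1+|\varrho_0|)\geq cR$
on both intervals, and $s_\ell^2\leq8g_\ell$. Differentiation gives
\[
 \frac{\mu_\ell}{g_\ell}=-\frac{\beta_0}{2|\varrho_0|}u_\ell+O(1),\qquad
 u_\ell:=\frac{2\ell+1}{1+|\varrho_0|^{-2\ell-1}} .
\]
If $|\varrho_0|>1$, the denominator of $u_\ell$ is decreasing and at most $2$,
so $u_{\ell'}-u_\ell\geq\ell'-\ell\geq7T$. If $|\varrho_0|\leq1$, it lies in
$[2,3]$ by \eqref{flat}, so $u_\ell\leq2T$ and $u_{\ell'}\geq6T$. This
completes the proof of \eqref{gap}.

By \eqref{gap}, for each $x\in\RR$ there is $i\in\{1,2\}$ such that on $Q_i$
the sequence $xg+\mu$ has constant sign and modulus at least
$c\lambda t^2R/\tau$. Lemma \ref{lnorm} and \eqref{sig} give
\[
 \sigma^{-2}\geq c\,\frac{\lambda^2t^4R^2}{\tau^2}\times
 \begin{cases}
 t(K\wedge t)&\text{if }|\varrho_0|\leq1,\\
 Kt&\text{if }|\varrho_0|\leq1\text{ and }t\leq L,\\
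 Kt^3/M^2&\text{if }|\varrho_0|>1,
 \end{cases}
\]
where in the last line we used $Kt\wedge(t^3/M)\geq Kt^3/M^2$. The choices
$t=\tau$, $t=L\wedge\tau$ and $t=M/\omega$ in the three lines yield \eqref{i1}
and \eqref{i2}, provided that the chosen $t$ is at least $t_0$.

Suppose that it is smaller. If $|\varrho_0|\leq1$, the required bound follows
from $\sigma^{-2}\geq K$ and $\lambda\leq\tau$. If $|\varrho_0|>1$, then
$\omega>M/t_0$, so $|\varrho_0|\geq1+c$. By \eqref{mu2},
\begin{equation}\label{explo}
 g_\ell=\frac{\varrho_0^{2\ell+1}}{\varrho_0-1}+O(1),\qquad
 \mu_\ell=\frac{\beta_0\ell\varrho_0^{2\ell}}{\varrho_0-1}+O(|\varrho_0|^\ell).
\end{equation}
Thus $\mu_\ell/g_\ell-\beta_0\ell/\varrho_0\to0$ uniformly as $\ell\to\infty$.
The same argument with $Q_1=\{M-2\}$ and $Q_2=\{M-1\}$ gives
$\sigma^{-2}\geq cR^2/M$. This implies \eqref{i1}, because now
$\omega^{-7}\lambda^2\tau^3K\leq C/M$.

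In case U, \eqref{i1} gives
$\sigma\tau\sqrt R\leq C\omega^{7/2}(RKM)^{-1/2}\leq CN^{-1/2}$. In case S,
\eqref{i0} and \eqref{i1} give
$\sigma\tau\leq C(\tau N^{-1/2}\wedge\tau^{-1/2})\leq CN^{-1/6}$. This proves
\eqref{i3}.
\proofend

\noindent{\bf Proof of Lemma \ref{lrem}.}
Define
\begin{align*}
 \nu&:=1/(1-\varrho_0),&\phi_\ell&:=\lambda(\ell+1)\ee^{-\ell/(2\tau)}
 &&\text{in case S},\\
 \nu&:=0,&\phi_\ell&:=\lambda MR&&\text{in case U},
\end{align*}
and $\psi_\ell(\varrho):=(1-\nu(\varrho-\varrho_0))g_\ell(\varrho)$. Note that
$0\leq\nu\leq\lambda$. For $J<\ell<M$ and $|\varrho-\varrho_0|\leq1/(2\tau)$ we
have
\begin{equation}\label{env}
 |\psi_\ell^{(j)}(\varrho)|\leq C\tau^{j-1}\phi_\ell\quad(j=1,2,3),\qquad
 |\mu_\ell-\beta_0\nu g_\ell|\leq C\phi_\ell .
\end{equation}
Indeed, in case S we have $\psi_\ell(\varrho)=\nu(1-\varrho^{2\ell+1})$ and
$|\varrho|\leq\ee^{-1/(2\tau)}$, while \eqref{mu2} gives
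\begin{equation}\label{mut}
 \mu_\ell-\beta_0\nu g_\ell
 =-\beta_0\nu\bigl(\varrho_0^\ell s_{\ell+1}+\ell\varrho_0^{2\ell}\bigr)
 -\kappa\varrho_0^{\ell-1-J}.
\end{equation}
In case U we have $|\varrho|^i\leq CR$ for $i\leq2M$. If $\varrho_0>0$, we
bound the polynomials term by term. If $\varrho_0<0$, we differentiate
$(1-\varrho^{2\ell+1})/(1-\varrho)$ and use \eqref{mu2}.

Put $\Psi:=1+\sigma|A_*\phi|$. We first show that
\begin{equation}\label{small}
 \Psi\sup_{h\in\cU}\chi(h)\to0 .
\end{equation}
In case U, $|A_*\phi|\leq\lambda MR\sqrt{KM}$. So $\Psi\leq C\omega^{7/2}$ by
\eqref{i1}, and \eqref{small} follows. In case S let $t:=L\wedge\tau$. The
inner sums in \eqref{Anorm} for $u=\phi$ are at most
$C\lambda\tau(K\wedge\tau)$, so
\[
 |A_*\phi|\leq C\lambda\sqrt K\,t^{3/2}+C\lambda\tau(K\wedge\tau)\sqrt{\log N}.
\]
By \eqref{i1}, $\Psi\leq C(\Psi_1+\sqrt{\log N})$ with
$\Psi_1:=\sigma\lambda\sqrt K\,t^{3/2}$. If $K\leq\tau$, then $\Psi_1\leq C$ by
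\eqref{i1}. If $K>\tau$, then \eqref{i1} and $Kt\leq N$ give
$\Psi_1\leq C\sqrt N\,t/\tau^2$, while \eqref{i2} gives $\Psi_1\leq C\tau/t$.
Multiplying, $\Psi_1^2\leq C\sqrt N/\tau$. On $\cU$ we have both
$\chi\leq\tau N^{-1/2}\log N$ and $\chi\leq N^{-1/10}$. Hence
$\chi^2\Psi_1^2\leq CN^{-1/10}\log N$, and \eqref{small} is proved.

Write $z:=\nu h_2$ and $\widetilde h:=h_1+\beta_0z$. For $\ell>J$,
\[
 \dot d_\ell(h)=\widetilde hg_\ell+h_2(\mu_\ell-\beta_0\nu g_\ell).
\]
As $A$ has non-negative entries, \eqref{env} implies, for every $h$,
\begin{equation}\label{ht}
 |\widetilde h|\,|A_*g|+|h_2|\,|A_*\phi|\leq C\Psi\|h\| .
\end{equation}

Let $\|h\|\leq x$. Then $|h_1|+|h_2|\leq CxN^{-1/2}$ by \eqref{i0}, and
$\omega^4\tau|h_2|\leq CxN^{-1/6}$ by \eqref{i3}. In case S we have $\omega=1$,
so $h\in\cU$ for large $N$. In case U we have $\widetilde h=h_1$ and
$|A_*g|\geq g_{M-1}/\sqrt K\geq cR/\sqrt N$. By \eqref{ht},
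\[
 |h_1|\leq Cx\bigl(N^{-1/2}\wedge\omega^{7/2}N^{1/2}R^{-1}\bigr)
 \leq Cx\,\omega R^{-1/4}N^{-1/4}.
\]
Thus $\omega^4|h_1|\leq CxN^{-1/4}$, and the first assertion follows.

Now let $h\in\cU$ and $\theta=\theta_0+h$. We have
$\beta^2g(\varrho)=\beta^2\psi(\varrho)/(1-z)$, $\psi(\varrho_0)=g$ and
$\psi'(\varrho_0)=g'-\nu g$. From $\beta=\beta_0(1-z)+\widetilde h$ we get
\[
 \vartheta:=\frac{\beta^2}{1-z}-\beta_0^2
 =2\beta_0h_1+\beta_0^2z+\frac{\widetilde h^2}{1-z}.
\]
This yields, for $\ell>J$, the exact formula
\begin{align*}
 2\beta_0r_\ell(h)
 &=\beta^2g_\ell(\varrho)-\beta_0^2g_\ell-2\beta_0h_1g_\ell-\beta_0^2h_2g_\ell'\\
 &=\frac{\widetilde h^2}{1-z}\,g_\ell
 +\vartheta\int_{\varrho_0}^\varrho\psi_\ell'(u)\,du
 +\beta_0^2\int_{\varrho_0}^\varrho(\varrho-u)\psi_\ell''(u)\,du .
\end{align*}
Here $|z|$, $|\widetilde h|$, $|\vartheta|$ and $\tau|h_2|$ are all at most
$C\chi(h)=o(1)$. Put
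\[
 \Xi:=\frac{|\langle\vare,A_*g\rangle|}{|A_*g|}
 +\sum_{j=1}^2\ \sup_{|u-\varrho_0|\leq1/(2\tau)}
 \frac{|\langle\vare,A_*\psi^{(j)}(u)\rangle|}{\tau^{j-1}|A_*\phi|}.
\]
Bound each supremum by the value at $\varrho_0$ plus the integral of the
modulus of the derivative. Then \eqref{env} gives $\EE\Xi\leq C$. By the exact
formula, \eqref{env} and \eqref{ht},
\[
 |A_*r(h)|+|\langle\vare,A_*r(h)\rangle|\leq C(1+\Xi)\chi(h)\Psi\|h\|,
\]
which is $\oP(1)\|h\|$ by \eqref{small}.

For $\ell\leq J$, the function $a_\ell$ is a fixed polynomial which is affine
in $\bb$. So $|r_\ell(h)|\leq C\chi(h)|h|$, and \eqref{i0} gives
$|(A-A_*)r(h)|\leq C\chi(h)\|h\|$. This vector lies in a non-random subspace of
dimension $J+1$, onto which $\vare$ has a projection of norm $\OP(1)$. The
second assertion follows.
\proofend

\noindent{\bf Proof of Lemma \ref{lclt}.}
Let $u$ be a unit vector and $h:=\Sigma^{-1/2}u$, so that $\|h\|=1$. By
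\eqref{score}, $u^\top W$ has the form treated in Lemma \ref{lquad}, with
variance $1$ and matrix
\[
 B=\frac{h_1}{\beta_0}I_N+\frac{h_2}2(\Gamma+\Gamma^\top).
\]
By \eqref{i3}, $\sigma\|\Gamma\|_{\rm op}\to0$. With \eqref{i0} this gives
$\|B\|_{\rm op}\to0$, and the Cram\'er--Wold device proves the first assertion.

Let $P$ be the orthogonal projection onto the range of
$h\mapsto A\dot d(h)$. Then
\begin{align*}
 \bigl||\dot\Delta(h)|^2-Vh_2^2-|A\dot d(h)|^2\bigr|
 &\leq h_2^2\bigl||X|^2-V\bigr|+2|h_2|\,|PX|\,\|h\|\\
 &\leq\sigma\Bigl(V^{-1/2}\bigl||X|^2-V\bigr|+2|PX|\Bigr)\|h\|^2 .
\end{align*}
We have $\Var|X|^2=2\tr\bigl((\Gamma^\top\Gamma)^2\bigr)\leq2\|\Gamma\|_{\rm op}^2V$
and $\EE|PX|^2\leq(J+3)\|\Gamma\|_{\rm op}^2$. So the factor in front of
$\|h\|^2$ is $\OP(\sigma\|\Gamma\|_{\rm op})=\oP(1)$.
\proofend

\noindent{\bf Proof of Theorem \ref{rates}.}
Suppose that $B_n$ are non-random invertible matrices and that
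$\|B_nx\|^2\to x^\top\Sigma_\infty x$ for all $x$, with $\Sigma_\infty$
positive definite. Then Theorem \ref{normal} gives
$B_n^{-1}(\htheta-\theta_0)\distr\cN(0,\Sigma_\infty^{-1})$. We have
\[
 \|h\|^2=\cQ+K\sum_{\ell\leq J}\dot d_\ell(h)^2,\qquad
 \cQ:=\frac{2N}{\beta_0^2}h_1^2+Vh_2^2+|A_*(h_1g+h_2\mu)|^2 .
\]
The form $\cQ$ is the minimum of $\|h\|^2$ over $h_3,\dots,h_{J+3}$, so the
inverse of its matrix is the upper left block of $\Sigma^{-1}$. The same
principle therefore applies to $(\hbeta,\hvarrho)$ with $\cQ$ in place of
$\|h\|^2$.

(i), (ii). Convergence of Riemann sums in \eqref{Anorm} gives
\[
 \frac{\langle A_*(\ell^i),A_*(\ell^j)\rangle}{KM^{i+j+1}}\to\gamma_{i,j}.
\]
The matrix $(\gamma_{i,j})_{0\leq i,j\leq2}$ is positive definite. For $p<1$
this follows from the first integral in its definition, and for $p=1$ from
$\pi_i(x)=x^i/(i+1)$. If $\varrho_0=1$, then $g_\ell=2\ell+1$ and
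$\mu_\ell=\frac32\beta_0\ell^2+O(\ell)$. If $\varrho_0=-1$, then $g_\ell=1$ and
$\mu_\ell=-\frac12\beta_0\ell+O(1)$. In both cases $V\leq NM$ and
$N/(KM)\to1-p$. Substituting $(h_1,h_2)=(KM^3)^{-1/2}(x_1,x_2/M)$ in (i) and
$(h_1,h_2)=(KM)^{-1/2}(x_1,x_2/M)$ in (ii), we obtain the stated matrices.

(iii). Define $h_1,h_2$ by
\[
 \varrho_0h_1+\beta_0Mh_2=\sqrt K\varrho_0^{-2M}x_1,\qquad
 h_2=\sqrt K\varrho_0^{-2M}x_2 .
\]
The first two terms of $\cQ$ tend to zero, as $V\leq NMR$. By \eqref{explo},
for fixed $x_1,x_2$ and $1\leq i<M-J$,
\[
 h_1g_{M-i}+h_2\mu_{M-i}
 =\frac{\sqrt K\varrho_0^{-2i}}{\varrho_0-1}(x_1-\beta_0ix_2)
 +O(M^2|\varrho_0|^{-M}).
\]
The error term is negligible in $\cQ$. So are the coordinates with $\ell<L$,
for which $i>K$. For fixed $j\geq0$, the coordinate $(K-j,L)$ of
$A_*(h_1g+h_2\mu)$ tends to
$(\varrho_0-1)^{-1}\sum_{i>j}\varrho_0^{-2i}(x_1-\beta_0ix_2)$. Since
$K/(K-j)\leq j+1$, dominated convergence gives
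\[
 \cQ\to\frac1{(\varrho_0-1)^2(\varrho_0^2-1)^2}\sum_{j=0}^\infty\varrho_0^{-4j}
 \Bigl(x_1-\beta_0x_2\Bigl(j+\frac{\varrho_0^2}{\varrho_0^2-1}\Bigr)\Bigr)^2 .
\]
This form is positive definite. By the formula for the variance of a geometric
distribution, the minimum of the series over $x_1$ is
$\beta_0^2x_2^2\varrho_0^8/(\varrho_0^4-1)^3$. This gives the limiting variance
for $\hvarrho$. The joint limit follows because
\[
 \varrho_0(\hbeta-\beta_0)+\beta_0M(\hvarrho-\varrho_0)
 =\OP\bigl(\sqrt K\varrho_0^{-2M}\bigr).
\]

In (i)--(iii) our substitutions satisfy $|h_1|+|h_2|=o(K^{-1/2})$. Put
$(h_3,\dots,h_{J+3})=K^{-1/2}x'$. By \eqref{dlow},
$\|h\|^2-\cQ\to\sum_{\ell\leq J}q_\ell(\varrho_0,x')^2$. In view of \eqref{bq},
this proves the statement on $\hbb$.

(iv). Case S holds eventually. Put $h_1+\beta_0\nu h_2=x_1/K$ and
$h_2=x_2/\sqrt K$. By \eqref{mut}, the sequence
$\dot d_\ell(h^\circ)=\mu_\ell-\beta_0\nu g_\ell$, $\ell>J$, is absolutely
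summable. Its part in the coordinates $(k,L)$ of $A_*(h_1g+h_2\mu)$ therefore
has squared norm of order $K^{-1}\log K$ at most. Since $g_\ell\to\nu$ and
$w_\ell\to1/(1-\varrho_0^2)$, we get $\cQ\to\frac12\nu^2x_1^2+vx_2^2$. It
remains to note that
\[
 \frac{\hbeta}{1-\hvarrho}-\frac{\beta_0}{1-\varrho_0}
 =\frac{\hbeta-\beta_0+\beta_0\nu(\hvarrho-\varrho_0)}{1-\hvarrho}.
\]
\proofend

\section*{Appendix B}
\stepcounter{section}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

The first lemma below concerns the norm \eqref{Anorm}. The other two are
standard facts on Gaussian vectors, included with their short proofs.

\begin{lemma}\label{lnorm}
Let $t\leq M$, and let $Q\subset[0,t)$ consist of $T\geq1$ consecutive
integers. If a sequence $u$ has constant sign and modulus at least $1$ on $Q$,
then
\[
 |Au|^2\geq\frac{KT}2\wedge\frac{T^3}{96\,t}.
\]
If $t\leq L$, then $|Au|^2\geq KT$.
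\end{lemma}

\noindent{\bf Proof.}
Each element of $Q$ below $L$ contributes at least $K$ to \eqref{Anorm}. So we
may assume that $T'\geq T/2$ elements of $Q$ are at least $L$. Put
$U_k:=\sum_{\ell=L}^{L+k-1}u_\ell$, with $U_0=0$. There are $T'+1$ consecutive
indices $k\in[0,K\wedge t]$ along which $U_k$ is monotone with steps of size at
least $1$. Summing over these indices,
\[
 \sum_kU_k^2\geq\frac1{T'+1}\sum_{k<k'}(U_{k'}-U_k)^2
 \geq\frac{T'(T'+1)(T'+2)}{12}\geq\frac{T^3}{96}.
\]
Each non-zero term enters \eqref{Anorm} with weight at least $1/t$.
\proofend

\begin{lemma}\label{lexp}
Let $\vare$ be standard normal in $\RR^N$. Let $\Delta^1,\dots,\Delta^m$ be
random vectors whose $i$th coordinates are functions of
$\vare_1,\dots,\vare_{i-1}$. Then, for $0<x<1$, with probability at least
$1-x$,
\[
 \max_{j\leq m}\Bigl(2\langle\vare,\Delta^j\rangle-\tfrac12|\Delta^j|^2\Bigr)
 \leq4\log(m/x).
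\]
\end{lemma}

\noindent{\bf Proof.}
Integrating out $\vare_N,\dots,\vare_1$ in turn gives
\[
 \EE\exp\bigl(\tfrac12\langle\vare,\Delta^j\rangle-\tfrac18|\Delta^j|^2\bigr)=1 .
\]
Apply Markov's inequality and sum over $j$.
\proofend

\begin{lemma}\label{lquad}
Let $S_n=\vare_n^\top B_n\vare_n-\tr B_n+\langle\vare_n,u_n\rangle$, where
$\vare_n$ is a standard normal vector, $B_n$ is a non-random symmetric matrix
and $u_n$ is a non-random vector. If $\Var S_n=1$ and
$\|B_n\|_{\rm op}\to0$, then $S_n\distr\cN(0,1)$.
\end{lemma}

\noindent{\bf Proof.}
After a rotation, $B_n$ is diagonal with entries $\alpha_{n,i}$, and
$\sum_i(2\alpha_{n,i}^2+u_{n,i}^2)=1$. For fixed $s\in\RR$ and large $n$,
\begin{align*}
 \log\EE\ee^{sS_n}
 &=\sum_i\Bigl(-\frac12\log(1-2s\alpha_{n,i})-s\alpha_{n,i}
 +\frac{s^2u_{n,i}^2}{2(1-2s\alpha_{n,i})}\Bigr)\\
 &=\frac{s^2}2\bigl(1+O(|s|\,\|B_n\|_{\rm op})\bigr).
\end{align*}
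The moment generating functions thus converge to that of $\cN(0,1)$.
\proofend

\end{document}
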